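# Scale-Equivariant Denoising: Sharp Error Rates for Arbitrary Angular Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A denoiser trained at one noise level can be used at any other by rescaling its input and output. Levac et al. (2025) justify this by showing that minimum mean squared error (MMSE) denoisers are approximately scale equivariant when the norm and the direction of the image are independent. Their theorem requires a smooth prior and small noise, and its constants depend on the law of the direction in an unquantified way. Here we remove every assumption on that law and determine the exact order of the mean squared error. For images in $\mathbb R^n$ whose norm has a fixed regular profile at scale $r_0$, moving from noise level $\sigma_0$ to $\sigma$ costs at most a constant times

$$\log^2(\sigma_0/\sigma)\,\min\{\sigma^2,\ \sigma^4/r_0^2+n\sigma^6/r_0^4\}.$$

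We prove a matching lower bound for bounded noise ratios and $\sigma\ll r_0$. When pixel values and noise are of order one, the error summed over the whole image is of order $1/n$ for every law of the direction. A diffusion posterior sampler built from the exact denoiser at a single level then has Kullback–Leibler error $O(1/n)$, however small its final noise level. We also treat brightness shifts, and prove a dimension-free bound for arbitrary linear measurements without any independence assumption.

## 1 Introduction

In many imaging applications, the only training data are noisy images at a single noise level $\sigma_0$. Stein's unbiased risk estimate (SURE; Stein, 1981) makes it possible to learn the MMSE denoiser at that level. A diffusion posterior sampler, however, also needs the denoisers at all smaller levels.

Let $X\in\mathbb R^n$ be the image, let $Y_\sigma=X+\sigma\eta$ with independent $\eta\sim\mathcal N(0,I)$, and let $D(y,\sigma)$ be the posterior mean of $X$ given $Y_\sigma=y$. Levac et al. (2025) propose to replace $D(y,\sigma)$ by $\alpha D(y/\alpha,\sigma_0)$, where $\alpha=\sigma/\sigma_0$. The resulting excess mean squared error is the *equivariance defect*

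$$\Delta(\sigma,\sigma_0)=\mathbb E\,\|D(Y_\sigma,\sigma)-\alpha D(Y_\sigma/\alpha,\sigma_0)\|^2. \tag{1}$$

Their Theorem 3.1 bounds the difference inside (1) for smooth priors under which $\|X\|$ and $X/\|X\|$ are independent. Both its noise threshold and its constant depend on the regularity of the law of $X/\|X\|$. This angular law carries the entire content of the image, and it may well be multimodal or supported on a low-dimensional set.

We show that no angular regularity is needed. Our main result (Theorems 3.3 and 4.1) is

$$\sup_{\text{angular laws}}\Delta(\sigma,\sigma_0)\ \asymp\ \sigma^2\log^2\!\Big(\frac{\sigma_0}{\sigma}\Big)\,\min\Big\{1,\ \frac{\sigma^2}{r_0^2}+\frac{n\sigma^4}{r_0^4}\Big\}. \tag{2}$$

The upper bound holds in every dimension and at all noise levels, with a constant depending only on the one-dimensional law of $\|X\|/r_0$. The lower bound holds when $|\log\alpha|$ is bounded and $\sigma\le cr_0$. For images, $r_0$ is of order $\sqrt n$, and we show that in this regime *every* angular law has a defect of order $\sigma^4\log^2(\alpha)/n$. The proof rests on an exact identity that expresses (1) through radial derivatives of the prior alone. We then derive guarantees for posterior sampling, for shifts and for linear inverse problems.

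## 2 Related Work

**Equivariant Denoisers.** Scale-equivariant networks were introduced by Mohan et al. (2020), and networks that also commute with shifts by Herbreteau et al. (2023). Saied and Fleuret (2026) characterize all maps with both symmetries and study their robustness across noise levels empirically. Kadkhodaie et al. (2026) find a different benefit of high dimension, namely that blind denoisers can infer the noise level when the data have low intrinsic dimension. These works do not bound (1).

**Equivariance of MMSE Denoisers.** To our knowledge, the only earlier bound on the defect is that of Levac et al. (2025), from whom we take the question and the independence model. They compare the prior with a positively homogeneous one, using a Wasserstein–Fisher inequality of Huggins et al. (2018). This requires strong log-concavity of a posterior outside a compact set, which is the source of their noise threshold and of their constant. Their smoothness hypothesis is also restrictive. If a density $p_1(\|x\|)p_2(x/\|x\|)$ is positive and continuous at the origin, then $p_2$ is constant.

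Our statement differs from theirs in two further respects. We impose quantitative conditions on the radial law in order to obtain a rate. We also work in mean square, whereas their bound is pointwise in $y$. Section 4 shows that no pointwise bound can be uniform over angular laws and vanish as $\sigma\to0$.

**Denoising with a Mismatched Prior.** Let $\operatorname{Reg}_\sigma(P,Q)$ be the excess risk of using the prior $Q$ when the truth is $P$. Empirical Bayes theory bounds it by the Hellinger distance between the noisy marginals (Jiang and Zhang, 2009; Chen and Wu, 2026). For a fixed $\alpha\neq1$ that distance is not small in our problem, so such bounds cannot give (2). Closer to our approach is the formula of Verdú (2010),

$$\int_0^\infty\operatorname{Reg}_\sigma(P,Q)\,\sigma^{-3}\,d\sigma=\mathrm{KL}(P\|Q).$$

It is dimension-free, but it controls only an average over noise levels. Lemma 3.1 below can be read as its differential form, with the derivative in $\sigma$ moved onto the priors. We prove the lemma by testing a Fokker–Planck equation against a log-likelihood ratio, which is a standard device (see, e.g., Bogachev et al., 2016).

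## 3 Scale Equivariance Without Angular Regularity

Throughout, $C$ denotes a universal constant that may change from line to line, and

$$\alpha=\frac{\sigma}{\sigma_0},\qquad a=\log\frac{\sigma_0}{\sigma},\qquad R=\|X\|,\qquad \delta_\sigma(r)^2=\frac{\sigma^2}{r^2}+\frac{n\sigma^4}{r^4}.$$

The map $y\mapsto\alpha D(y/\alpha,\sigma_0)$ is the MMSE denoiser at level $\sigma$ for the law of $\alpha X$. Hence (1) is the cost of using a wrong prior, and we first study this cost in general.

**Comparing Two Priors.** Write $x=e^t\theta$ with $\|\theta\|=1$. Let $P$ and $Q$ be priors with positive densities $\rho_P,\rho_Q$ with respect to $dt\,\nu(d\theta)$, where $\nu$ is any finite measure on the sphere. Assume that both densities are $C^1$ in $t$, and set

$$s_P=\partial_t\log\rho_P,\qquad s_Q=\partial_t\log\rho_Q,\qquad w=\log\frac{\rho_P}{\rho_Q},\qquad h=\partial_tw=s_P-s_Q.$$

For later use we allow a matrix $A\in\mathbb R^{m\times n}$ and observe $Y=AX+\sigma\eta$ with $X\sim P$. Let $f,g$ be the densities of the observation under $P,Q$, and put $\ell=\log(f/g)$. Let $D_P,D_Q$ be the two posterior means of $AX$. Tweedie's formula gives $D_P-D_Q=\sigma^2\nabla\ell$.

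Given $Y$, draw $X'$ from the $Q$-posterior, independently of $X$. Inside expectations we abbreviate $v(X)$, $v(X')$ and $\ell(Y)$ to $v$, $v'$ and $\ell$. Primes never denote derivatives. If $\varphi$ is the noise density, the law of $(X,X',Y)$ is

$$e^{w(x)}\,Q(dx)\,Q(dx')\,\frac{\varphi(y-Ax)\,\varphi(y-Ax')}{g(y)}\,dy.$$

All factors but the first are symmetric in $(x,x')$. This gives a weighted form of the usual exchangeability of posterior samples (the Nishimori identity):

$$\mathbb E\,F(X,X',Y)=\mathbb E\big[e^{w'-w}F(X',X,Y)\big]. \tag{3}$$

If $v-v'$ is integrable, applying (3) to $F=2(v-v')/(1+e^{w-w'})$ gives $\mathbb EF=-\mathbb EF$. Therefore

$$\mathbb E[v-v']=\mathbb E\Big[(v-v')\tanh\frac{w-w'}2\Big]. \tag{4}$$

Both (3) and (4) also hold conditionally on $Y$. Moreover, $e^{\ell}=\mathbb E[e^{w'}\mid Y]$ and $e^{-\ell}=\mathbb E[e^{-w}\mid Y]$, so Jensen's inequality gives

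$$\mathbb E[w'\mid Y]\le\ell(Y)\le\mathbb E[w\mid Y]. \tag{5}$$

**Lemma 3.1.** *Assume that $s_Q\in L^1(Q)$ and that the random variables $s_P,s_Q,w,s_P',s_Q',w'$ are square integrable. Then*

$$\sigma^{-2}\,\mathbb E\|D_P(Y)-D_Q(Y)\|^2=\mathbb E[s_Q'-s_Q]+\mathbb E[s_P(w-\ell)]. \tag{6}$$

*If moreover $s_P\le B$ for some $B\ge0$, then, with $v=Bw+h$,*

$$\sigma^{-2}\,\mathbb E\|D_P(Y)-D_Q(Y)\|^2\le\mathbb E\Big[(v-v')\tanh\frac{w-w'}2\Big]. \tag{7}$$

*Proof.* Replacing $A$ by $A/\sigma$, we may take $\sigma=1$. Fix $y$. Since $z\mapsto z\cdot\nabla\varphi(y-z)$ is bounded, the function $\rho_P(t,\theta)\varphi(y-e^tA\theta)$ and its $t$-derivative are integrable. The integral of that derivative is therefore zero, which reads

$$\mathbb E[s_P(X)\varphi(y-AX)]=\mathbb E[AX\cdot\nabla\varphi(y-AX)]=\operatorname{div}(fD_P)(y).$$

The same argument applies to $Q$. Let $\bar s_P(y)$ and $\bar s_Q(y)$ be the means of $s_P$ and $s_Q$ under their respective posteriors. We have shown that

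$$\operatorname{div}(fD_P)=f\bar s_P,\qquad\operatorname{div}(gD_Q)=g\bar s_Q.$$

Since $f=e^\ell g$ and $D_P-D_Q=\nabla\ell$, the field $V=f(\ell D_P-D_Q)$ satisfies

$$\operatorname{div}V=f\big(\|\nabla\ell\|^2+\bar s_P\,\ell-\bar s_Q\big). \tag{8}$$

To integrate (8), we use the well-known linear growth of posterior means. Choose $K$ with $\mathbb P(\|AX\|\le K)\ge\frac12$. By Jensen's inequality,

$$\tfrac12\|D_P(y)-y\|^2\le\log\mathbb E\big[e^{\|AX-y\|^2/2}\mid Y=y\big]=-\log\big((2\pi)^{m/2}f(y)\big)\le\tfrac12(\|y\|+K)^2+\log2.$$

A similar bound holds for $D_Q$. By (5), $\ell(Y)$ is square integrable, so $\|V(y)\|/(1+\|y\|)$ is Lebesgue integrable.

Let $\chi$ be a smooth, compactly supported, radially nonincreasing function that equals one near the origin. Integrate (8) against $\chi(y/N)$ and let $N\to\infty$. The left side tends to zero, by integration by parts and dominated convergence. On the right we use monotone convergence for the first term and dominated convergence for the others. This yields

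$$\mathbb E\|\nabla\ell(Y)\|^2=\mathbb E[s_Q']-\mathbb E[s_P\,\ell].$$

Integrating $\partial_t(\rho_P(w-1))=\rho_P(s_Pw-s_Q)$ gives $\mathbb E[s_Pw]=\mathbb E[s_Q]$, and (6) follows.

For (7), note that $L=e^{\ell-w}$ is the density of the $Q$-posterior with respect to the $P$-posterior. Thus $\mathbb EL=1$ and $\mathbb E[s_P']=\mathbb E[s_PL]$. Substituting $s_Q=s_P-h$ turns the right side of (6) into

$$\mathbb E[s_P(L-1-\log L)]+\mathbb E[h-h'].$$

Since $L-1-\log L\ge0$, the first term is at most $B\,\mathbb E[w-\ell]$. By (5), this is at most $B\,\mathbb E[w-w']$. Applying (4) to $v=Bw+h$ completes the proof. ∎

**Localizing the Wrong Posterior.** Now let $A=I$. When $v$ and $w$ depend only on the norm, (7) is small as soon as $X$ and $X'$ have similar norms, even if they are far apart as images. For $r=\|x\|$ and $r'=\|x'\|$, put $u(r)=\sqrt{r^2+n\sigma^2}$ and

$$d(x,x')=\frac{|r^2-r'^2|}{\max(r,r')^2},\qquad Z(x,y)=\frac{\big|\|y\|-u(r)\big|}{\sigma},\qquad\delta(x)=\delta_\sigma(r).$$

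For all $x,x',y$ and all $z\ge0$, these functions satisfy

$$\begin{gathered}d(x,x')\le2\min\{\delta(x),\delta(x')\}\,\big(Z(x,y)+Z(x',y)\big),\\ \mathbb P\big(Z(x,x+\sigma\eta)>1+z\big)\le4e^{-z^2/2}.\end{gathered} \tag{9}$$

The first bound holds because $r^2-r'^2=u(r)^2-u(r')^2$ and $\delta_\sigma(r)=\sigma u(r)/r^2$ is decreasing.

For the second, recall that a 1-Lipschitz function of $\eta$ has variance at most one, and deviates from its mean by more than $z$ with probability at most $2e^{-z^2/2}$ (Boucheron et al., 2013). The function $\|x/\sigma+\eta\|$ has second moment $u(r)^2/\sigma^2$, so its mean is within one of $u(r)/\sigma$.

**Lemma 3.2.** *Let $d\in[0,1]$, $Z\ge0$ and $\delta>0$ be any functions satisfying (9), with $d$ symmetric. Suppose that $|w(x)-w(x')|\le\Lambda\,d(x,x')$ for all $x,x'$. Then, with $d=d(X,X')$ and $\delta=\delta(X)$,*

$$\mathbb E\,d\le C\,\mathbb E[\delta+\Lambda\delta^2],\qquad\mathbb E\big[d\min\{1,\Lambda d\}\big]\le C\,\mathbb E\min\{1,\Lambda,\Lambda\delta^2\}.$$

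*Proof.* Write $Z=Z(X,Y)$ and $Z'=Z(X',Y)$, and set $d_*=\min\{1,4\delta Z+32\Lambda\delta^2\}$. Let $\psi\ge0$ be nondecreasing.

On the event $\{Z'\le Z+16\Lambda\delta\}$, (9) gives $d\le d_*$. For the complement, (3) gives

$$\mathbb E\big[\psi(d)\mathbf 1\{Z'>Z+16\Lambda\delta\}\big]=\mathbb E\big[e^{w'-w}\psi(d)\mathbf 1\{Z>Z'+16\Lambda\delta'\}\big].$$

On the event on the right, $d\le4\min\{\delta,\delta'\}Z$. Hence $d\le d_*$ and $w'-w\le4\Lambda\delta'Z\le Z^2/4$ there. Adding the two contributions, we obtain

$$\mathbb E\,\psi(d)\le2\,\mathbb E\big[e^{Z^2/4}\psi(d_*)\big].$$

By (9), $\mathbb E[(1+Z)^2e^{Z^2/4}\mid X]\le C$. The choice $\psi(z)=z$ gives the first claim.

For the second, take $\psi(z)=z\min\{1,\Lambda z\}$, so that $\psi(d_*)\le\min\{1,\Lambda\}$. If $\Lambda\delta\le1$, then $\psi(d_*)\le\Lambda d_*^2\le32^2\Lambda\delta^2(1+Z)^2$. If $\Lambda\delta>1$, then $\psi(d_*)\le d_*\le32\Lambda\delta^2(1+Z)$. In both cases $\psi(d_*)\le C(1+Z)^2\min\{1,\Lambda,\Lambda\delta^2\}$. ∎

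**The Equivariance Defect.** We consider the following class of priors.

**Assumption (A).** $X=r_0e^T\Theta$, where $r_0>0$ and $\Theta$ is a unit vector with an arbitrary law $\nu$. The real variable $T$ is independent of $\Theta$. It has a positive $C^3$ density $\rho$, and the first three derivatives of $\log\rho$ are bounded in absolute value by $B$.

An exact power law corresponds to an affine $\log\rho$. A typical example satisfying (A) is the radial density proportional to $r^{\beta-1}(1+r^2/r_0^2)^{-(\beta+\gamma)/2}$ with $\beta,\gamma>0$, which joins two power laws. Appendix A.1 covers log-normal and gamma-type radial laws.

**Theorem 3.3.** *Assume (A) and let $b=B|a|$. For every dimension $n$, every angular law $\nu$ and all $\sigma,\sigma_0>0$,*

$$\Delta(\sigma,\sigma_0)\le C(1+B)\,\sigma^2\,\mathbb E\min\{b,\ b^2,\ b^2\delta_\sigma(R)^2\}. \tag{10}$$

*In particular, if $\mathbb Ee^{-4T}<\infty$, then $\Delta(\sigma,\sigma_0)\le C_\rho\,a^2\sigma^2\min\{1,\delta_\sigma(r_0)^2\}$, where $C_\rho=C(1+B)B^2(1+\mathbb Ee^{-4T})$.*

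*Proof.* Dividing $X$, $\sigma$ and $\sigma_0$ by $r_0$, we may take $r_0=1$. Let $P$ and $Q$ be the laws of $X$ and $\alpha X$, and let $s=\partial_t\log\rho$. Then $\rho_Q(t)=\rho(t+a)$ and

$$w(t)=-\int_0^as(t+\lambda)\,d\lambda.$$

Thus $w$, $h=\partial_tw$ and $\partial_th$ are bounded by $b$, while $s_P$ and $s_Q$ are bounded by $B$. In particular, Lemma 3.1 applies.

With $z=|t-t'|$, we have $d=1-e^{-2z}\ge2z/(1+2z)$. Hence any function $v$ with $|v|,|\partial_tv|\le K$ satisfies

$$|v(t)-v(t')|\le K\min\{2,z\}\le3Kd. \tag{11}$$

We apply (11) to $w$ with $K=b$, and to $v=Bw+h$ with $K=(1+B)b$. Then (7) gives

$$\sigma^{-2}\Delta(\sigma,\sigma_0)\le3(1+B)\,b\;\mathbb E\big[d\min\{1,3bd\}\big].$$

Lemma 3.2 with $\Lambda=3b$ proves (10). The last claim follows from $\delta_\sigma(R)^2\le\delta_\sigma(r_0)^2\max\{1,e^{-4T}\}$. ∎

The quantity $\delta_\sigma(R)$ is the relative accuracy with which $\|X\|$ can be read from $\|Y_\sigma\|$. Under independence, rescaling changes only the prior on the norm, and that prior hardly matters once the data determine the norm. For $r_0=\sqrt n$ we have $\delta_\sigma(r_0)^2=(\sigma^2+\sigma^4)/n$, so equivariance improves with the number of pixels.

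It is essential that the norm varies from image to image on a fixed relative scale. For $X\sim\mathcal N(0,I)$ the norm concentrates, and the defect is proportional to $n$.

**Posterior Sampling.** Let $F$ be a denoiser learned at level $\sigma_0$, for instance by SURE. Assume that it is locally Lipschitz with at most linear growth, and let

$$\varepsilon=\mathbb E\|F(Y_{\sigma_0})-D(Y_{\sigma_0},\sigma_0)\|^2$$

be its excess risk. Put $F_\sigma(y)=\alpha F(y/\alpha)$ and $\sigma(\tau)^2=\sigma_0^2-\tau$. With $W$ a Brownian motion, run

$$d\hat Y_\tau=\frac{F_{\sigma(\tau)}(\hat Y_\tau)-\hat Y_\tau}{\sigma(\tau)^2}\,d\tau+dW_\tau,\qquad\hat Y_0=y, \tag{12}$$

until $\sigma(\tau)=\sigma_{\min}$, and call the output law $\hat\pi_y$.

If $F_\sigma$ is replaced by $D(\cdot,\sigma)$, then (12) is the time reversal of Brownian noising (Haussmann and Pardoux, 1986). Its output law $\pi_y$ is the exact posterior of the image at noise level $\sigma_{\min}$, given the value $y$ at level $\sigma_0$.

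**Corollary 3.4.** *Under (A), for every $0<\sigma_{\min}<\sigma_0$,*

$$\mathbb E\,\mathrm{KL}\big(\pi_{Y_{\sigma_0}}\,\|\,\hat\pi_{Y_{\sigma_0}}\big)\le C(1+B)B^2\,\mathbb E\,\delta_{\sigma_0}(R)^2+\frac{2\varepsilon}{B\sigma_0^2}\Big(\frac{\sigma_0}{\sigma_{\min}}\Big)^B.$$

*Proof.* Both drifts are locally Lipschitz with linear growth, uniformly on the time interval. By Girsanov's theorem, the divergence between the path laws is half the expected time integral of the squared drift difference. By data processing, the left side is therefore at most

$$\int_{\sigma_{\min}}^{\sigma_0}\mathbb E\|F_\sigma(Y_\sigma)-D(Y_\sigma,\sigma)\|^2\,\frac{d\sigma}{\sigma^3}. \tag{13}$$

We have $Y_\sigma/\alpha=X/\alpha+\sigma_0\eta$. The law of $X/\alpha$ has density $\rho(t-a)/\rho(t)\le\alpha^{-B}$ with respect to the law of $X$. Consequently,

$$\mathbb E\|F_\sigma(Y_\sigma)-\alpha D(Y_\sigma/\alpha,\sigma_0)\|^2\le\alpha^{2-B}\varepsilon,$$

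and the expectation in (13) is at most $2\Delta(\sigma,\sigma_0)+2\alpha^{2-B}\varepsilon$. The second term integrates to at most the stated quantity. For the first, combine (10) with $\delta_\sigma^2\le e^{-2a}\delta_{\sigma_0}^2$ and $\int_0^\infty a^2e^{-2a}\,da=\frac14$. ∎

If $\varepsilon=0$, $r_0=\sqrt n$ and $\mathbb Ee^{-4T}<\infty$, the bound is $O((\sigma_0^2+\sigma_0^4)/n)$, uniformly in $\sigma_{\min}$ and $\nu$.

## 4 Optimality of the Rate

**Matching Lower Bounds.** The rate in Theorem 3.3 is attained for each radial profile separately.

**Theorem 4.1.** *Assume (A) and $\mathbb Ee^{-4T}<\infty$, and fix $a_0>0$. There is $c>0$, depending only on $\rho$ and $a_0$, such that the following hold for all $n\ge1$ and $|a|\le a_0$.*

1. *If $\delta_\sigma(r_0)\le c$, then every angular law satisfies $\Delta(\sigma,\sigma_0)\ge c\,a^2\sigma^4/r_0^2$.*
2. *If $\sigma\le cr_0$, then some angular law satisfies $\Delta(\sigma,\sigma_0)\ge c\,a^2\sigma^2\min\{1,\delta_\sigma(r_0)^2\}$.*

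*Proof.* Take $r_0=1$ and $a\neq0$, and keep the notation of the proof of Theorem 3.3. Constants $c_i,C_i$ depend only on $\rho$ and $a_0$. Define $H(r)=\mathbb E\,\ell(r\Theta+\sigma\eta)$. We first show that $H$ varies by order $|a|$ on a fixed interval.

Write $w=-a\,\omega_a$, where $\omega_a(t)=\int_0^1s(t+\lambda a)\,d\lambda$. These functions are bounded by $B$ and depend continuously on $a$ in the supremum norm.

None of them is constant. For $a=0$, constancy would make $\rho$ exponential. For $a\ne0$, it would make $\rho(\cdot+a)$ proportional to $\rho$, and hence equal to $\rho$. Neither is possible for a probability density on $\mathbb R$.

By compactness, $\inf_{\lambda\in\mathbb R}\mathbb E|\omega_a(T)-\lambda|\ge2c_1>0$ for all $|a|\le a_0$. Choose a compact interval $J\subset(0,\infty)$ with $\mathbb P(R\notin J)\le c_1/(2B)$. When approximating $\omega_a$ by a constant, it suffices to consider constants in $[-B,B]$. It follows that

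$$\inf_{\lambda\in\mathbb R}\mathbb E\big[|w-\lambda|\,\mathbf 1\{R\in J\}\big]\ge c_1|a|. \tag{14}$$

Let $X''$ be drawn from the $P$-posterior, independently of $(X,X')$ given $Y$. We use (5), then (11), and then the first bound of Lemma 3.2 for the pairs $(P,Q)$ and $(P,P)$. For $\delta_\sigma(1)\le1$, this gives

$$\mathbb E|H(R)-w|\le\mathbb E|\ell-w|\le\mathbb E|w'-w|+\mathbb E|w''-w|\le C_1|a|\,\delta_\sigma(1). \tag{15}$$

Choose $c_2\in(0,1]$ with $C_1\sqrt{c_2}\le c_1/2$, and take $\lambda$ in (14) to be a value of $H$ on $J$. In any dimension and for any $\nu$, we obtain

$$\delta_\sigma(1)^2\le c_2\quad\Longrightarrow\quad\int_J|\partial_rH|\,dr\ \ge\ \max_JH-\min_JH\ \ge\ \tfrac12c_1|a|. \tag{16}$$

Since $\nabla\ell$ has linear growth, we may differentiate under the expectation:

$$\partial_rH(r)=\mathbb E[\langle\Theta,\nabla\ell(Y)\rangle\mid R=r].$$

Suppose that, for some $\kappa>0$,

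$$|\partial_rH(r)|^2\le\kappa\,\mathbb E\big[\|\nabla\ell(Y)\|^2\mid R=r\big]\qquad\text{for all }r\in J. \tag{17}$$

The density of $R$ is bounded below on $J$, and $\Delta=\sigma^4\,\mathbb E\|\nabla\ell(Y)\|^2$. Whenever $\delta_\sigma(1)^2\le c_2$, (16) and the Cauchy–Schwarz inequality therefore give

$$\Delta(\sigma,\sigma_0)\ge c_3\,a^2\sigma^4/\kappa. \tag{18}$$

Condition (17) always holds with $\kappa=1$, which proves the first claim.

For the second claim, assume $\sigma^2\le c_2/2$ and put $k=\min\{n,\lfloor c_2/(2\sigma^4)\rfloor\}\ge1$. Let $\Theta$ be uniform on the unit sphere of $\mathbb R^k\subset\mathbb R^n$. The remaining coordinates of $Y$ are pure noise and affect neither denoiser. We may thus work in dimension $k$, where $\delta_\sigma(1)^2=\sigma^2+k\sigma^4\le c_2$.

Now $\ell$ is radial, so $\nabla\ell(y)$ is parallel to $y$. By the Cauchy–Schwarz inequality, (17) holds with

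$$\kappa=\sup_{r\in J}\mathbb E\big[\langle\Theta,Y\rangle^2/\|Y\|^2\mid R=r\big]\le1.$$

The component of $Y$ orthogonal to $\Theta$ has squared norm distributed as $\sigma^2\chi^2_{k-1}$, independently of $\langle\Theta,Y\rangle$. For $k\ge4$, the last expectation is therefore at most $(r^2+\sigma^2)/((k-3)\sigma^2)$. Hence $\kappa\le C_2/(1+k\sigma^2)$ for all $k$.

By (18), $\Delta\ge c_4a^2\sigma^2(\sigma^2+k\sigma^4)$. Since $k\sigma^4\ge\min\{n\sigma^4,c_2/4\}$, the claim follows. ∎

The second claim and Theorem 3.3 prove (2). The first shows that, for $r_0=\sqrt n$, $\sigma\le1$ and large $n$, the defect is of order $a^2\sigma^4/n$ for every angular law.

**Why Mean Square Is Needed.** Fix $a\ne0$, $n\ge2$ and a radial law satisfying (A). Choose radii $r_1,r_2$ at which $w$ takes different values $w_1,w_2$. Choose $y$ with $\|y\|>\max\{r_1,r_2\}$, and unit vectors $\theta_i$ with $\langle\theta_i,y\rangle=r_i$. For each $\sigma$, let $\nu$ be supported on $\{\theta_1,\theta_2\}$, with weights such that the $P$-posterior at $y$ gives mass $\frac12$ to each ray.

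On ray $i$ the likelihood is proportional to $e^{-(r-r_i)^2/(2\sigma^2)}$, so the posterior on that ray concentrates at $r_i\theta_i$ as $\sigma\to0$. The $Q$-posterior is obtained by reweighting with the bounded continuous function $e^{-w}$. Hence

$$\|D(y,\sigma)-\alpha D(y/\alpha,\sigma/\alpha)\|\ \longrightarrow\ \tfrac12\|r_1\theta_1-r_2\theta_2\|\,\Big|\tanh\frac{w_1-w_2}2\Big|>0.$$

No bound at this fixed $y$ can therefore hold for all angular laws and vanish with the noise.

## 5 Extension to Linear Inverse Problems

We now drop independence and observe $Y=AX+\sigma\eta$ for an arbitrary matrix $A$. Let $D_A(y,\sigma)$ be the posterior mean of $AX$. This is the denoiser required by the measurement-space sampler of Levac et al. (2025).

**Theorem 5.1.** *Let $X=e^T\Theta$, where the unit vector $\Theta$ has an arbitrary law. Suppose that, given $\Theta=\theta$, the variable $T$ has a positive $C^2$ density $\rho_\theta$, and that the first two derivatives of $\log\rho_\theta$ are bounded in absolute value by $B$ for all $\theta$. Let $b=B|a|$. Then, for every $A$ and all $\sigma,\sigma_0>0$,*

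$$\mathbb E\|D_A(Y,\sigma)-\alpha D_A(Y/\alpha,\sigma_0)\|^2\le2(1+B)\,\sigma^2\min\{b,b^2\}.$$

*Proof.* Apply Lemma 3.1 with $\rho_P(t,\theta)=\rho_\theta(t)$ and $\rho_Q(t,\theta)=\rho_\theta(t+a)$. We have $|s_P|,|s_Q|\le B$ and $|w|,|h|\le b$. In (7), therefore, $|v-v'|\le2(1+B)b$ and $|\tanh((w-w')/2)|\le\min\{1,b\}$. ∎

**The Role of Independence.** Without independence, the order $\sigma^2$ cannot be improved even for $n=2$ and $A=I$. Fix $a\ne0$ and give equal mass to $\theta_\pm=(\sqrt{1-\sigma^2},\pm\sigma)$. On these rays use fixed radial densities $p_\pm$ as in Theorem 5.1, chosen so that their functions $w_\pm$ differ.

At $y=(r,\sigma z)$ with $r>0$, the posterior of $R$ concentrates at $r$ as $\sigma\to0$. The posterior log-odds of $\theta_+$ tend to $2rz+\log(p_+/p_-)(r)$. Hence the second coordinate of $D_P(y)/\sigma$ tends to

$$r\tanh\!\Big(rz+\tfrac12\log\frac{p_+(r)}{p_-(r)}\Big).$$

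For $D_Q$, the argument of $\tanh$ is reduced by $(w_+-w_-)/2$, evaluated at radius $r$. The density of $(Y_1,Y_2/\sigma)$ has a positive pointwise limit on $r>0$. Fatou's lemma now gives $\liminf_{\sigma\to0}\Delta/\sigma^2>0$.

## 6 Conclusion

We have determined the order of the error made by rescaling an MMSE denoiser, with no condition on the law of the normalized image. Regularity along rays alone bounds the total error by a multiple of the noise variance of a single pixel. Independence of norm and direction gains a further factor $\min\{1,\delta_\sigma(r_0)^2\}$, and this factor is optimal. Our sampling guarantee concerns the continuous-time dynamics and takes the training error at level $\sigma_0$ as an input. Discretization, and the sharp dependence on $\sigma_0/\sigma$ when this ratio is unbounded, are left for future work.

## References

V. I. Bogachev, M. Röckner and S. V. Shaposhnikov. Distances between transition probabilities of diffusions and applications to nonlinear Fokker–Planck–Kolmogorov equations. *Journal of Functional Analysis*, 2016.

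S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

J. Chen and Y. Wu. Sharp regret–Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070, 2026.

U. G. Haussmann and E. Pardoux. Time reversal of diffusions. *Annals of Probability*, 1986.

S. Herbreteau, E. Moebel and C. Kervrann. Normalization-equivariant neural networks with application to image denoising. *NeurIPS*, 2023.

J. H. Huggins, T. Campbell, M. Kasprzak and T. Broderick. Practical bounds on the error of Bayesian posterior approximations: A nonasymptotic approach. arXiv:1809.09505, 2018.

W. Jiang and C.-H. Zhang. General maximum likelihood empirical Bayes estimation of normal means. *Annals of Statistics*, 2009.

Z. Kadkhodaie, A.-A. Pooladian, S. Chewi and E. Simoncelli. Blind denoising diffusion models and the blessings of dimensionality. arXiv:2602.09639, 2026.

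B. Levac, J. Tamir, M. Pereyra and J. Tachella. Normalization-equivariant diffusion models: Learning posterior samplers from noisy and partial measurements. arXiv:2510.11964, 2025.

S. Mohan, Z. Kadkhodaie, E. Simoncelli and C. Fernandez-Granda. Robust and interpretable blind image denoising via bias-free convolutional neural networks. *ICLR*, 2020.

Y. Saied and F. Fleuret. Normalization equivariance for arbitrary backbones, with application to image denoising. *ICML*, 2026. arXiv:2605.08193.

C. Stein. Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 1981.

S. Verdú. Mismatched estimation and relative entropy. *IEEE Transactions on Information Theory*, 2010.

## A Appendix

### A.1 Radial Laws with Unbounded Score

For a fixed noise ratio, the derivative bounds in (A) can be replaced by moment conditions. As before, $s_P(t)=\partial_t\log\rho(t)$, $s_Q(t)=s_P(t+a)$ and $w(t)=\log(\rho(t)/\rho(t+a))$.

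**Theorem A.1.** *Fix $a\ne0$. Let $X=r_0e^T\Theta$, where $T$ is independent of the unit vector $\Theta$ and has a positive $C^1$ density $\rho$. Assume that $\mathbb Ee^{\zeta w(T)}+\mathbb Ee^{-(4+\zeta)T}<\infty$ for some $\zeta>0$. Assume also that there is a function $M\ge1$ such that $M(T)$ and $M(T-a)$ have moments of all orders, and*

$$|v(t)|\le M(t),\qquad|v(t)-v(t')|\le(M(t)+M(t'))\min\{1,|t-t'|\}\qquad\text{for }v\in\{s_P,s_Q,w\}.$$

*Then $\Delta(\sigma,e^a\sigma)\le C_{\rho,a}\,\sigma^2\min\{1,\delta_\sigma(r_0)^2\}$ for all $n$, $\nu$ and $\sigma$. Both claims of Theorem 4.1 also hold, with $c$ depending only on $\rho$ and $a$.*

*Proof.* Take $r_0=1$. The law of $(X',Y)$ has density $e^{\ell(y)}$ with respect to the joint law of image and observation under $Q$. By Jensen's inequality, the moment of order $1+\zeta$ of this density is at most

$$\int e^{(1+\zeta)w}\,dQ=\mathbb Ee^{\zeta w(T)}.$$

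Hölder's inequality and (9) then bound every moment of $M'$ and $Z'$, uniformly in $n,\nu,\sigma$.

With $X''$ as in (15), every moment of $G=M+M'+M''+Z+Z'+Z''$ is thus uniformly bounded. In particular, Lemma 3.1 applies. Using (9) and $\min\{1,|t-t'|\}\le\frac32d$, we get

$$|v-v'|+|v-v''|\le CG^2\min\{1,\delta_\sigma(R)\}\qquad\text{for }v\in\{s_P,s_Q,w\}. \tag{19}$$

Put $\bar w=\mathbb E[w\mid Y]$. Then $\mathbb E[s_P(w-\bar w)]=\frac12\mathbb E[(s_P-s_P'')(w-w'')]$. By (5) and the conditional form of (4),

$$0\le\bar w-\ell\le\tfrac12\mathbb E[(w-w')^2\mid Y].$$

Applying (4) to the first term of (6) as well, we obtain

$$2\sigma^{-2}\Delta\le\mathbb E\big[|s_Q-s_Q'|\,|w-w'|+|s_P-s_P''|\,|w-w''|+|s_P''|\,(w-w')^2\big]\le C\,\mathbb E\big[G^5\min\{1,\delta_\sigma(R)^2\}\big].$$

The upper bound follows from $\delta_\sigma(R)^2\le\delta_\sigma(1)^2\max\{1,e^{-4T}\}$ and Hölder's inequality with exponent $1+\zeta/4$.

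For the lower bounds, $w$ is continuous and nonconstant, so (14) holds for some $J$ and $c_1$. Bound (15) follows from (19) and the Cauchy–Schwarz inequality. The rest of the proof of Theorem 4.1 is unchanged. ∎

Log-normal radii satisfy these assumptions with $M(t)$ a multiple of $1+|t|$. So do the radial densities proportional to $r^{\beta-1}e^{-(r/r_0)^\gamma}$ with $\beta>4$ and $\gamma>0$, with $M(t)$ a multiple of $1+e^{\gamma t}$.

### A.2 Equivariance to Shifts

Full normalization equivariance also involves shifts $\mu\mathbf 1$. Let $n\ge2$ and $\mathbf e=\mathbf 1/\sqrt n$. Write $X=\xi\mathbf e+R\Theta$, where $\Theta$ is a unit vector orthogonal to $\mathbf e$. In this subsection $R$ thus denotes the contrast of the image.

Assume that $\Theta$ has an arbitrary law and is independent of $(\xi,R)$, which has a positive $C^2$ density $p$ on $\mathbb R\times(0,\infty)$. Let $q$ be the density of $(\alpha\xi+\mu\sqrt n,\alpha R)$, and set

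$$w=\log(p/q),\qquad s_P=2+(\xi\partial_\xi+r\partial_r)\log p,\qquad h=(\xi\partial_\xi+r\partial_r)w.$$

**Theorem A.2.** *Suppose that $|s_P|\le B$, and that $|v|\le b$ and $r\|\nabla v\|\le b$ for $v\in\{w,h\}$ and some constant $b$. Then*

$$\mathbb E\Big\|D(Y_\sigma,\sigma)-\alpha D\Big(\frac{Y_\sigma-\mu\mathbf 1}\alpha,\sigma_0\Big)-\mu\mathbf 1\Big\|^2\le C(1+B)\,\sigma^2\,\mathbb E\min\{b,\ b^2,\ b^2\delta_\sigma(R)^2\}.$$

*Proof.* The transformed denoiser is the MMSE denoiser for the law $Q$ of $\alpha X+\mu\mathbf 1$. Use polar coordinates $(\xi,r)=e^t(\cos\phi,\sin\phi)$. The two priors have densities $e^{2t}p$ and $e^{2t}q$ with respect to the product of $dt\,d\phi$ and the law of $\Theta$. Hence Lemma 3.1 applies with the functions $s_P,w,h$ above.

Let $y^\perp$ be the component of $y$ orthogonal to $\mathbf e$, and define

$$d=\max\Big\{\frac{|r^2-r'^2|}{\max(r,r')^2},\ \min\Big\{1,\frac{|\xi-\xi'|}{\max(r,r')}\Big\}\Big\},$$

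$$Z=\frac1\sigma\max\Big\{|\langle y,\mathbf e\rangle-\xi|,\ \Big|\|y^\perp\|-\sqrt{r^2+(n-1)\sigma^2}\Big|\Big\}.$$

These satisfy (9) with $\delta=\delta_\sigma(r)$. The first inequality follows from the radial argument in dimension $n-1$, together with $\sigma/r\le\delta_\sigma(r)$. The second follows from a union bound.

Suppose that $|v|\le K$ and $r\|\nabla v\|\le K$. We move first in $\xi$ at the larger of the two radii, and then in $r$ using (11). This gives $|v(\xi,r)-v(\xi',r')|\le5Kd$. The result now follows from (7) and Lemma 3.2 with $\Lambda=5b$. ∎

For example, take $p\propto r^{\beta-1}(n+\xi^2+r^2)^{-\gamma}$ with $\beta>4$ and $2\gamma>\beta+1$. Measuring $\xi$ and $r$ in units of $\sqrt n$, we have

$$w=\text{const}-\gamma\log\frac{1+\xi^2+r^2}{\alpha^2+(\xi-\mu)^2+r^2}.$$

The hypotheses therefore hold with $B$ and $b$ independent of $n$. For fixed $\alpha$ and $\mu$, the defect is again $O((\sigma^4+\sigma^6)/n)$.
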